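# Two Spare Neighbors: The Sharp Neighborhood Size for a Local-Polynomial Conditional Independence Test in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The MixCIT statistic removes nearest-neighbor bias by fitting, on each neighborhood, a polynomial of degree $p$ in the $D$ continuous covariates. The fit has $N_p=\binom{D+p}{p}$ coefficients. We determine how many neighbors it needs when $D\ge3$ or $p\le D$. We assume finitely many strata, a continuous conditioning component, densities bounded above and below on convex sets, nondegenerate conditional laws, and conditional kernel means of Hölder order in $(D/2,p+1]$. With a fixed number $k\ge N_p$ of neighbors, the statistic is then root-$n$ asymptotically normal if and only if $k\ge N_p+2$. At $k=N_p+1$ its error has exact order $\sqrt{\log n/n}$, and at $k=N_p$ it is inconsistent.

The main ingredient is a small-ball theorem for random multivariate Vandermonde matrices. For points uniform on a ball of dimension at least three, and for every degree, polynomial least squares has finite variance exactly when there are at least two more points than coefficients. This is also the threshold for Gaussian designs, and it fails in dimension one.

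**Keywords:** Conditional independence, Local polynomial, Nearest neighbors, Smallest singular value, Phase transition

## 1 Introduction

Let $(X_i,Y_i,Z_i)_{i\le n}$ be independent copies of a triple $(X,Y,Z)$ whose components may be discrete or continuous. A graph-based test of $H_0:Y\perp\!\!\!\perp X\mid Z$ asks whether responses are more alike among neighbors in $(Z,X)$ than among neighbors in $Z$. With a fixed number of neighbors, such a test has no bandwidth and needs only $O(n)$ kernel evaluations. Its weakness is bias, which can exceed the $n^{-1/2}$ noise level even in moderate dimension.

Gao, Gan and Ghosal (2026) address this in their MixCIT test by replacing neighbor averages with local-polynomial intercepts. They keep the local design matrices stable by requiring $k/(N_p\log n)\to\infty$, so the neighborhood size becomes a tuning sequence again. This paper asks how many neighbors debiasing really requires.

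### 1.1 Background and Existing Approaches

**Graph-based measures.** The raw statistics come from Azadkia and Chatterjee (2021) and Huang, Deb and Sen (2022). Gao, Han and Li (2026) prove limit theorems for the Azadkia–Chatterjee conditional coefficient. Above dimension three their inference uses an additional bias-correction step. Some restriction on the null hypothesis is unavoidable (Shah and Peters, 2020).

**Polynomial fits on few points.** Seifert and Gasser (1996) showed that local-polynomial estimators can have infinite unconditional variance. The closest earlier work is Holzmann and Meister (2024). They obtain root-$n$ matching estimators from polynomial fits on a fixed, sufficiently large number of neighbors, without smoothness of the design density. The idea of debiasing at fixed $k$ is theirs. Our concern is the exact threshold. General stability results for least squares (Cohen, Davenport and Leviatan, 2013; Mourtada, 2022) oversample by a logarithmic or constant factor.

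**Smallest singular values.** For a $k\times N$ Gaussian matrix, the probability that the smallest singular value is below $t$ has order $t^{k-N+1}$ as $t\to0$. Rudelson and Vershynin (2009) extend the upper bound, up to an additive term, to independent subgaussian entries. A Vandermonde row has $N_p$ entries but only $D$ degrees of freedom. Polynomial anticoncentration therefore gives only the exponent $(k-N_p+1)/p$. We know of no earlier result that removes the factor $p$ in several variables.

### 1.2 Our Approach and Contributions

A fit is unstable when some polynomial nearly vanishes at all design points. If its gradient there is not small, each surplus point lies in a thin shell, which gives the Gaussian exponent. If its gradient is small at $p$ of the points, it satisfies $(D-1)p+1$ further linear conditions. Each condition contributes only $1/p$ to the exponent, but together they contribute more than $D-1$, whatever the degree.

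**Contribution 1: Gaussian tail exponents for every degree.** For uniform points in a ball of dimension $D\ge2$, the least-squares weights have tail index exactly $k-N_p+1$ whenever this number is at most $2D(D-1)/(3D-2)$. For $D\ge3$ their second moment is finite if and only if $k\ge N_p+2$ (Theorem 1).

**Contribution 2: The three regimes at fixed $k$.** Under Assumptions 1–3, with $D\ge3$ or $p\le D$, we find the exact order of the error for $k>N_p$ and prove inconsistency for $k=N_p$. For $k\ge N_p+2$ we prove a nondegenerate central limit theorem under both the null and fixed alternatives (Theorem 2).

**Contribution 3: A test with no tuning sequence.** Under the same conditions, $k=N_p+2$ gives a test of uniform asymptotic level. It uses at most $2kn$ kernel evaluations and detects mixture alternatives at rate $n^{-1/4}$ (Corollary 2). The design density need not be smooth.

### 1.3 Organization

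Section 2 defines the statistic and the model. Section 3 states the results, Section 4 describes the computation, and Section 5 lists open cases. All proofs are in the Appendix. They use no theorem from Gao, Gan and Ghosal (2026).

## 2 The Debiased Statistic with a Fixed Number of Neighbors

### 2.1 Neighborhood Construction

Write $W=(Z,X)$. Let $W$ have $D$ continuous coordinates, of which $d\ge1$ belong to $Z$. A *fine stratum* is a value of the discrete part of $W$. A *coarse stratum* is a value of the discrete part of $Z$.

The set $\mathcal F_i$ consists of the $k$ other observations in the fine stratum of $i$ that are nearest in the continuous part of $W$. The set $\mathcal C_i$ is defined in the same way from $Z$. We disregard the exponentially unlikely event that some stratum has at most $k+1$ observations.

### 2.2 Test Statistic and Population Target

Fix $p\ge1$ and $k\ge N:=N_p$. Let $w^F_{ij}$ and $w^C_{ij}$ be the intercept weights of the degree-$p$ least-squares fits on $\mathcal F_i$ and $\mathcal C_i$, centered at observation $i$. The fits use $D$ and $d$ variables respectively, and weights outside the neighborhoods are zero. The weights exist almost surely and reproduce polynomials of degree at most $p$.

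Let $K(y,y')=\langle\phi(y),\phi(y')\rangle$, where $\phi$ is a measurable map into the unit ball of a separable Hilbert space. The MixCIT statistic is

$$
\Delta_n=\frac1n\sum_i\xi_i,\qquad \xi_i=\sum_j(w^F_{ij}-w^C_{ij})K(Y_i,Y_j).
$$

Put $\mu(w)=\mathbb E[\phi(Y)\mid W=w]$ and $\nu(z)=\mathbb E[\phi(Y)\mid Z=z]$. The target is

$$
\mathcal T(P)=\mathbb E\|\mu(W)-\nu(Z)\|^2 .
$$

It vanishes under $H_0$, and only under $H_0$ if $K$ is characteristic.

Write $i\sim l$ if $\{i\}\cup\mathcal F_i\cup\mathcal C_i$ meets $\{l\}\cup\mathcal F_l\cup\mathcal C_l$. We studentize with a variant of the MixCIT overlap estimator,

$$
\widehat\tau_n^2=\Big|\frac1n\sum_{i\sim l}\xi_i\xi_l\Big|,
$$

where the sum is over ordered pairs and includes $i=l$.

### 2.3 Standing Assumptions

Let $\mathcal M$ be the class of laws satisfying the following conditions, with all supports, constants and moduli held fixed.

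**Assumption 1 (Design).** There are finitely many strata, each of probability at least $c_0$. In every fine or coarse stratum, the corresponding continuous coordinates are supported on a convex body and have a density between $c_0$ and $1/c_0$ there. If $d=D$, then two fine strata within one coarse stratum have supports with a common interior point.

**Assumption 2 (Smoothness).** For some $s\in(D/2,p+1]$, the functions $\langle\phi(y),\mu(\cdot)\rangle$ and $\langle\phi(y),\nu(\cdot)\rangle$ lie in a fixed Hölder ball of order $s$ on each stratum, for all $y$.

**Assumption 3 (Nondegeneracy).** The operator $\Gamma(w)=\operatorname{Cov}(\phi(Y)\mid W=w)$ has Hilbert–Schmidt norm at least $c_0$. On each fine stratum it has a fixed modulus of continuity in that norm.

The sharp threshold is proved under the condition

$$
D\ge3\quad\text{or}\quad p\le D. \tag{$\star$}
$$

This includes, in every dimension, the order $p=\lceil D/2\rceil$ recommended for MixCIT.

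## 3 Theoretical Properties

### 3.1 Tails of Polynomial Least-Squares Weights

Let $\mathbb B$ be the unit ball of $\mathbb R^D$. Let $\Pi$ be the space of polynomials of degree at most $p$, with the norm of $L^2(\mathbb B)$. For $u_1,\dots,u_k\in\mathbb B$ put

$$
\sigma=\min_{f\in\Pi,\ \|f\|=1}\ \max_j|f(u_j)|,\qquad q=k-N+1\ge1 .
$$

Up to constants, $\sigma$ is the smallest singular value of the Vandermonde matrix. Let $w\in\mathbb R^k$ be the least-squares weights for the value at the origin. Then $|w|\le C/\sigma$.

**Theorem 1 (Tail index).** *Let $u_1,\dots,u_k$ be independent and uniform on $\mathbb B$, and let $R$ be either $|w|$ or $1/\sigma$. For $t\ge1$,*

$$
c\,t^{-q}\le\mathbb P(R>t)\le C\,t^{-q/p}. \tag{1}
$$

*Moreover,*

$$
\mathbb P(R>t)\le C\,t^{-\min(q,\beta)} \tag{2}
$$

*in each of the following cases:*

- *(a) $D\ge2$, any $p$, and $\beta=2D(D-1)/(3D-2)$;*
- *(b) $D=3$, $p\ge3$, and some $\beta=\beta(p)>2$;*
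- *(c) $D\ge2$, $p=2$, and any positive $\beta<D(D+1)/2$.*

*The constants do not depend on $t$.*

By domination, the upper bounds extend to independent points with bounded densities on $\mathbb B$. The lower bound extends to densities bounded away from zero.

**Corollary 1 (Two spare points).** *Assume $(\star)$. Then $\mathbb P(R>t)\asymp t^{-1}$ for $k=N$ and $\mathbb P(R>t)\asymp t^{-2}$ for $k=N+1$. For $k\ge N+2$ there is $\varepsilon>0$ with $\mathbb ER^{2+\varepsilon}<\infty$. In particular, $\mathbb ER^2<\infty$ if and only if $k\ge N+2$.*

For $p=1$ this follows from (1), and for $p=2$ from (c). For $p\ge3$, use (b) when $D=3$. When $D\ge4$, use (a), which gives $\beta\ge12/5$.

**Remark 1 (Dimension matters).** Suppose $D$ of the points span a hyperplane $\{\ell=0\}$ that stays away from the origin, and the others lie within $ct^{-1/p}$ of it. Testing the weights on $\ell^p$ gives $\mathbb P(R>t)\ge c\,t^{-(k-D)/p}$. For $D=1$, finite variance thus requires $k\ge2N$, so Corollary 1 fails when $p\ge2$. For $p\ge2$ the example also shows that the index cannot equal $q$ for all $k$.

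**Remark 2 (Other weights and global regression).** Least squares has the smallest norm among weights that reproduce $\Pi$. No reproducing rule on these points can therefore have finite variance with $k\le N+1$. The integrated variance of homoskedastic polynomial regression is comparable to $\sigma^{-2}$. Under $(\star)$, its expectation is also finite exactly when $k\ge N+2$.

### 3.2 Limit Theory for the Debiased Statistic

Set $b_n=n$ if $k=N$, $b_n=\log n$ if $k=N+1$, and $b_n=1$ if $k\ge N+2$.

**Theorem 2 (Phase transition in the number of neighbors).** *Assume $(\star)$, fix $k\ge N$, and let $P_n$ be any sequence in $\mathcal M$.*

*(i) There is $c>0$ such that, for all constants $c_n$,*

$$
\liminf_n\mathbb P\big(|\Delta_n-c_n|\ge c\sqrt{b_n/n}\big)>0 .
$$

*If $k\ge N+1$, then $\Delta_n-\mathcal T(P_n)=O_P(\sqrt{b_n/n})$ and $\widehat\tau_n^2=O_P(b_n)$.*

*(ii) If $k\ge N+1$ and $\mathcal T(P_n)\to0$, then $b_n/\widehat\tau_n^2=O_P(1)$ and*

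$$
\sqrt n\,\{\Delta_n-\mathcal T(P_n)\}/\widehat\tau_n\Rightarrow\mathcal N(0,1).
$$

*(iii) If $k\ge N+2$ and $P_n=P$ is fixed, then*

$$
\sqrt n\,\{\Delta_n-\mathcal T(P)\}\Rightarrow\mathcal N(0,\tau^2),\qquad 0<\tau^2<\infty .
$$

*Under $H_0$, also $\widehat\tau_n^2\to\tau^2$ in probability.*

Without $(\star)$, the same proof and (1) give all three conclusions with $b_n=1$ whenever $k\ge N+2p$.

### 3.3 Level and Detection Threshold

Reject $H_0$ when $\sqrt n\,\Delta_n>z_{1-\alpha}\widehat\tau_n$. Applying Theorem 2 along sequences gives the following.

**Corollary 2 (Level and power).** *Assume $(\star)$ and $k\ge N+1$. The rejection probability tends to $\alpha$ uniformly over the null laws in $\mathcal M$. Along $P_n\in\mathcal M$, it tends to $\alpha$ if $\mathcal T(P_n)\ll\sqrt{b_n/n}$ and to one if $\mathcal T(P_n)\gg\sqrt{b_n/n}$.*

Consider mixtures $(1-r)P_0+rP_1$ in $\mathcal M$, where $P_0$ is null, $\mathcal T(P_1)>0$, and both laws have the same $W$-marginal. Their target equals $r^2\mathcal T(P_1)$. This gives the last column of the summary.

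| Neighbors | Tail index of weights | Error of $\Delta_n$ | Detection threshold in $r$ |
|---|---|---|---|
| $k=N_p$ | $1$ | does not vanish | – |
| $k=N_p+1$ | $2$ | $\sqrt{\log n/n}$ | $(\log n/n)^{1/4}$ |
| $k\ge N_p+2$ | above $2$ | $n^{-1/2}$ | $n^{-1/4}$ |

## 4 Implementation and Computational Efficiency

Assumption 2 allows the choice $p=\max(1,\lfloor D/2\rfloor)$. With $k=N_p+2$, both parameters are then fixed by the dimension. For example, $D=6$ gives $p=3$ and $k=86$.

After the two neighbor searches, the weights cost $O(nkN_p^2)$ operations. The statistic uses at most $2kn$ entries of the Gram matrix. The overlap graph has bounded degree, so $\widehat\tau_n^2$ costs $O(n)$ operations for fixed $D$ and $p$. Our results concern the unregularized fit, since a ridge term destroys exact reproduction.

## 5 Discussion

For $D=2$ and $p\ge3$ we do not know the exact threshold. Inequality (1) places it between $N_p+2$ and $N_p+2p$. We have also not identified the tail index for every $k$, or the limit law at $k=N_p$.

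The detection thresholds above are those of this test, and we do not claim that they are minimax. All constants depend on $D$ and $p$, and $N_p$ grows exponentially in $D$ when $p$ is about $D/2$.

---

## Appendix A. Preliminaries

Constants $c,C>0$ may change from line to line. We use five standard facts.

**(F1) Remez inequality** (Brudnyi and Ganzburg, 1973). On a fixed convex body, a polynomial of degree at most $p$ and $L^2$ norm at least one satisfies $\operatorname{vol}\{|f|\le t\}\le Ct^{1/p}$.

**(F2) Transversal sublevel sets.** For $h\in\Pi$,

$$
\operatorname{vol}\{u\in\mathbb B:|h(u)|\le a,\ |\nabla h(u)|\ge b\}\le Ca/b .
$$

Indeed, some partial derivative has size at least $b/\sqrt D$. On each line parallel to that axis, $\int\mathbf 1\{|h|\le a\}|h'|\le2ap$.

**(F3) Maximal volume.** Suppose evaluation on a finite set is injective on an $m$-dimensional function space. Choose $m$ of the points maximizing the absolute interpolation determinant. By Cramer's rule, every function in the space satisfies $\max_{\rm all}|h|\le m\max_{\rm chosen}|h|$.

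**(F4) Stone's lemma** (Stone, 1977). In the absence of ties, a point is among the $k$ nearest neighbors of at most $C(D)k$ other points.

**(F5) Local dependence.** Let centered variables $|\zeta_i|\le a_i$ have a dependency graph of bounded degree, and let $v$ be the variance of their sum. Expanding powers gives $v\le C\sum a_i^2$ and $\mathbb E(\sum\zeta_i)^4\le C(\sum a_i^2)^2$. The Wasserstein distance from $\sum\zeta_i/\sqrt v$ to $\mathcal N(0,1)$ is at most

$$
C\Big\{v^{-3/2}\sum a_i^3+v^{-1}\Big(\sum a_i^4\Big)^{1/2}\Big\}
$$

(Ross, 2011, Section 3.2).

Finally, any $m$ linearly independent polynomials have an almost surely nonzero determinant at $m$ independent uniform points.

## Appendix B. Proof of Theorem 1

Since $|w|\le C/\sigma$, we prove the lower bound for $|w|$ and the upper bounds for $\mathbb P(\sigma\le t)$ with $t$ small. For a set $B$ of $N-1$ indices, let $f_B$ be the unit polynomial vanishing at those points. It is almost surely unique up to sign.

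### B.1 Step 1: The Elementary Bounds

Suppose $\|f\|=1$ and $\max_j|f(u_j)|\le t$. Apply (F3) to $f^\perp$ to obtain $B$, and let $h\in f^\perp$ interpolate $f$ on $B$. Then $f-h$ vanishes on $B$, has norm at least one, and is bounded by $Ct$ on the sample. A union bound over $B$ gives

$$
\mathbb P(\sigma\le t)\le C\,\mathbb E\big[\operatorname{vol}\{|f_B|\le Ct\}^q\big]. \tag{3}
$$

With (F1), this proves the upper bound in (1).

For the lower bound, let $f_0(u)=\prod_{i=1}^p(u^{(1)}-c_i)$ with distinct $c_i\in(0,1/2)$. An element of $\Pi$ that vanishes on the zero set of $f_0$ in the open ball is a multiple of $f_0$. Hence some $N-1$ points of that set determine $f_0$ up to scale.

For configurations near these points, $f_B$ is close to $\pm f_0/\|f_0\|$. It is uniformly Lipschitz and changes sign along each of a fixed family of parallel segments. Thus $\operatorname{vol}\{|f_B|\le t\}\ge ct$. Also $|f_B(x)|\ge c$ whenever $x^{(1)}\le0$ and $|x|\le20$.

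With probability at least $ct^q$, the first $N-1$ points form such a configuration and the other $q$ satisfy $|f_B|\le t$. If $w(x)$ denotes the weights for the value at $x$, reproduction gives $c\le|w(x)|\sqrt k\,t$. Therefore

$$
\mathbb P\big(|w(x)|>y\big)\ge c\,y^{-q}\qquad(y\ge1,\ x^{(1)}\le0,\ |x|\le20). \tag{4}
$$

This completes (1). From now on $D\ge2$ and $p\ge2$.

### B.2 Step 2: The Cost of Additional Linear Conditions

**Lemma 1.** *Let $H\subset\Pi$ have dimension $m+1$. Let $G:H\to\mathbb R^r$ be linear, with $\|G\|\le C$ and $J=\det(GG^*)^{1/2}>0$. For $m$ independent uniform points and any $\eta>0$,*

$$
\mathbb P\Big(\exists f\in H:\ \|f\|=1,\ |Gf|\le\eta,\ \max_{j\le m}|f(u_j)|\le\eta\Big)\le C(\eta^r/J)^{1/p}.
$$

*Proof.* We may assume $\eta\le1$. Let $\psi_0,\dots,\psi_m$ be an orthonormal basis of right singular vectors of $G$, with singular values $s_i$. Put $\eta_i=\min(1,C\eta/s_i)$, with $\eta_i=1$ if $s_i=0$. Then $\eta_i\ge\eta$ and $\prod_i\eta_i\le C\eta^r/J$. Any $f=\sum c_i\psi_i$ as in the event has $|c_i|\le\eta_i$.

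Some coefficient has size at least $(m+1)^{-1/2}$. After a union bound, call it $c_0$, so that $\eta_0\ge(m+1)^{-1/2}$. Order the remaining indices so that $\eta_1\ge\dots\ge\eta_m$.

Run Gaussian elimination with partial pivoting on the columns $\psi_1,\dots,\psi_m$. Let $R_ig$ be $g$ minus its interpolant from $\operatorname{span}(\psi_1,\dots,\psi_i)$ at the first $i$ pivots. The next pivot maximizes $|R_i\psi_{i+1}|$ over the sample. Each elimination step at most doubles a maximum over the sample, so

$$
\max_j|R_ig(u_j)|\le2^i\max_j|g(u_j)| .
$$

Since $c_0R_i\psi_0=R_i\big(f-\sum_{l>i}c_l\psi_l\big)$, pivot $i+1$ lies in $\{|R_i\psi_0|\le C\eta_{i+1}\}$.

Now fix one of the $m!$ possible pivot orders. Then $R_i\psi_0$ depends only on earlier points, and its norm is at least one. Applying (F1) to the points in turn bounds the probability by $C\prod_{i\ge1}\eta_i^{1/p}$. ∎

### B.3 Step 3: Gradients at $p$ Points

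Let $S=\{v_1,\dots,v_p\}$ be distinct points of $\mathbb B$, and let $H_S\subset\Pi$ consist of the polynomials vanishing on $S$. Let $\ell_i\in\Pi$ have minimal norm subject to $\ell_i(v_l)=\mathbf 1\{i=l\}$. Put

$$
\Lambda=\max_i\|\ell_i\|,\qquad V=\prod_{i<l}|v_i-v_l|,\qquad L=\max_i\prod_{l\ne i}|v_i-v_l|^{-1},
$$

and set $r=(D-1)p+1$. Products of affine functions show that $c\le\Lambda\le CL$. Also $V^{-2}\le L^p$.

**Lemma 2.** *There are $r$ unit directional derivatives at points of $S$ whose restriction $G$ to $H_S$ satisfies*

$$
\det(GG^*)^{1/2}\ge cJ_S,\qquad J_S:=\Lambda V^{D+2/p}.
$$

*In particular $J_S\le C$.*

*Proof.* Choose orthonormal coordinates $(x,y_1,\dots,y_{D-1})$ in which $|x_i-x_l|\ge c|v_i-v_l|$ for all pairs. A random direction for the $x$-axis works with positive probability. Put $V_x=\prod_{i<l}|x_i-x_l|$. Choose $i_0$ with $\prod_{l\ne i_0}|x_{i_0}-x_l|\ge V_x^{2/p}$.

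Take the derivatives $\partial_xf(v_{i_0})$ and $\partial_{y_a}f(v_i)$ for all $a,i$. Apply these and the $p$ evaluations $f(v_i)$ to the monomials $x^j$ for $j\le p$ and $y_ax^j$ for $j\le p-1$. The resulting square matrix is block triangular. Its diagonal blocks are one confluent and $D-1$ ordinary Vandermonde matrices. Its determinant therefore has size

$$
V_x^D\prod_{l\ne i_0}|x_{i_0}-x_l|\ge cV^{D+2/p}.
$$

Hence the $p+r$ functionals span a parallelepiped of volume at least $cV^{D+2/p}$. That volume equals $\det(GG^*)^{1/2}$ times the volume spanned by the evaluations. The latter is at most $C/\Lambda$, because evaluation at $v_i$ is at distance $1/\|\ell_i\|$ from the span of the other evaluations. ∎

### B.4 Step 4: Reduction to a Moment of $p$ Points

**Proposition 1.** *Let $\Theta=\Lambda J_S^{-1/r}$, computed from $p$ independent uniform points. If $0<\beta\le q$ and $\beta<r/p$, then*

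$$
\mathbb P(\sigma\le t)\le Ct^\beta\,\mathbb E\Theta^\beta .
$$

*Proof.* Suppose $\|f\|=1$ and $\max_j|f(u_j)|\le t$. Let $S$ consist of the $p$ sample points at which $|\nabla f|$ is smallest. We will take a union bound over the indices of $S$. Since $\Theta\ge c\Lambda$, Markov's inequality handles the event $pt\Lambda>1/2$. So assume $pt\Lambda\le1/2$.

Put $f'=f-\sum_{i}f(v_i)\ell_i\in H_S$. Then $\|f'-f\|\le pt\Lambda$, $\|f'\|\ge1/2$, and $\max_j|f'(u_j)|\le Ct\Lambda$.

*Choosing $N-1$ points that include $S$.* Let $H'$ be the orthogonal complement of $f'$ in $H_S$. Apply (F3) to $H'$ and the points outside $S$. Let $B$ consist of $S$ and the $N-1-p$ chosen points. Any $h\in\Pi$ can be written as

$$
h=\sum_ih(v_i)\ell_i+af'+h',\qquad h'\in H',\quad |a|\le C\big(\|h\|+\Lambda\max_S|h|\big).
$$

Use this identity to bound $h'$ on $B$, and then (F3) to bound it on the whole sample. We obtain

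$$
\max_j|h(u_j)|\le C\Lambda\|h\|_B,\qquad \|h\|_B^2:=\sum_{i\in B}h(u_i)^2+t^2\|h\|^2. \tag{5}
$$

Let $\eta=2^mt\Lambda$, where $m\ge0$ is the least integer with $\eta\ge\max_S|\nabla f|$. We derive one condition on the points outside $B$ and one on the points of $B\setminus S$. We bound the probability of each with $m$ and the index sets held fixed.

*The $q$ points outside $B$.* Let $h_1,\dots,h_N$ be an orthonormal basis for $\|\cdot\|_B$, chosen as a function of the points of $B$. By (5), $|h_l(u_j)|\le C\Lambda$ for all $l$ and $j$.

If $m\ge1$, every point outside $S$ has $|\nabla f|>\eta/2$. Since $\|f\|_B\le Ct$, each point outside $B$ then lies in

$$
\bigcup_{l\le N}\{u:|h_l(u)|\le C\Lambda,\ |\nabla h_l(u)|\ge c\eta/t\}.
$$

This set depends only on the points of $B$. By (F2) its volume is at most $Ct\Lambda/\eta$. The conditional probability that it contains all $q$ points is at most $C(t\Lambda/\eta)^q\le C(t\Lambda/\eta)^\beta$. For $m=0$ we impose no condition, and the same bound is trivial.

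*The points of $B\setminus S$.* With $G$ from Lemma 2, we have $|Gf'|\le C\eta$, and $|f'|\le C\eta$ on the sample. Also $\dim H_S=|B\setminus S|+1$. By Lemma 1, given the points of $S$, such a polynomial exists with probability at most $C\min\{1,(\eta^r/J_S)^{1/p}\}$.

*Summation.* Multiply the two bounds and sum over the dyadic values of $\eta$. Because $0<\beta<r/p$,

$$
\sum_\eta\Big(\frac{t\Lambda}{\eta}\Big)^\beta\min\Big\{1,\frac{\eta}{J_S^{1/r}}\Big\}^{r/p}\le C(t\Theta)^\beta .
$$

Take the expectation over the points of $S$ and sum over the finitely many index sets. ∎

### B.5 Step 5: Proof of (a)

The bounds $\Lambda\le CL$ and $V^{-1}\le L^{p/2}$ give

$$
\Theta=\Lambda^{1-1/r}V^{-(D+2/p)/r}\le CL^{1+Dp/(2r)} .
$$

Conditioning on $v_i$ in each of the $p$ products defining $L$ shows that $\mathbb EL^a<\infty$ for $a<D$. Since $r>(D-1)p$,

$$
1+\frac{Dp}{2r}<\frac{3D-2}{2(D-1)} .
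$$

Thus $\mathbb E\Theta^\beta<\infty$ for $\beta=2D(D-1)/(3D-2)$. This $\beta$ is at most $D-1<r/p$. Apply Proposition 1 with exponent $\min(q,\beta)$. ∎

### B.6 Step 6: Proof of (b)

Here $D=3$, $p\ge3$ and $r=2p+1$, so $r/p>2$. We have

$$
\Theta^2=\Lambda^aV^{-b},\qquad a=\frac{4p}{2p+1},\qquad b=\frac{6p+4}{p(2p+1)} .
$$

We show that this is integrable. Every convergence condition below is a strict inequality, so the argument also gives $\mathbb E\Theta^{2+\varepsilon}<\infty$ for some $\varepsilon>0$. Proposition 1 then proves (b).

After a union bound, place the origin at the point attaining $\Lambda$. Call the other points $x_1,\dots,x_{p-1}$, with norms $\rho_1\le\dots\le\rho_{p-1}$. Let $\theta_i$ be the angle between $x_{2i-1}$ and $x_{2i}$. The line through this pair is at distance at least $\frac12\rho_{2i-1}\sin\theta_i$ from the origin. Using one affine factor per pair, or one per point, gives the two bounds

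$$
\Lambda\le C\prod_{l\text{ odd}}\rho_l^{-1}\prod_i(\sin\theta_i)^{-1},\qquad \Lambda\le C\prod_l\rho_l^{-1}.
$$

We use the first with power $3/2$ and the second with power $a-3/2>0$.

Put $e_{ml}=|x_m-x_l|/\max(\rho_m,\rho_l)$. Then $V=\prod_l\rho_l^{\,l}\prod_{m<l}e_{ml}$. Set $\gamma=b(p-1)/2$, which is less than $3/2$. The arithmetic–geometric mean inequality gives

$$
\Theta^2\le C\prod_l\rho_l^{-\gamma_l}\cdot\sum_m\ \prod_{l\ne m}e_{ml}^{-\gamma}\prod_i(\sin\theta_i)^{-3/2}, \tag{6}
$$

where $\gamma_l=bl+a-\frac32+\frac32\mathbf 1\{l\text{ odd}\}$.

Restrict each $x_l$ to a dyadic shell about the origin. We claim that the sum in (6) has bounded average over any product of shells. For any point $v$ and any line $\ell$ through the origin,

$$
\int_{|x|\le1}|x-v|^{-\gamma}\operatorname{dist}(x,\ell)^{-3/2}\,dx\le C. \tag{7}
$$

To see this, split coordinates along and across $\ell$ and use $|x-v|\ge|x_\parallel-v_\parallel|^{2/3}|x_\perp-v_\perp|^{1/3}$. The one-dimensional integral is bounded because $2\gamma/3<1$. The two-dimensional integral is bounded by Hölder's inequality, because $\gamma/3+3/2<2$.

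Now fix $x_m$. In each pair, integrate first over a member other than $x_m$, rescaling its shell and applying (7). Then integrate the remaining factors $e_{ml}^{-\gamma}$. This proves the claim.

It remains to sum $\prod_l\rho_l^{3-\gamma_l}$ over ordered dyadic radii. The sum converges if, for every $j\le p-1$, the average of $\gamma_1,\dots,\gamma_j$ is below $3$. For $j=1$ this reads $a+b<3$, or $2p^2-3p-4>0$, which holds for $p\ge3$. For $j\ge2$, at most two thirds of the indices are odd, so the average is at most

$$
\frac{bp}2+a-\frac12=\frac{7p+2}{2p+1}-\frac12<3 .\qquad∎
$$

### B.7 Step 7: Proof of (c)

Write $f_B(u)=(1,u)Q(1,u)^\top$, where the symmetric matrix $Q$ has eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$ and $|\lambda_1|\asymp1$. Let $g$ be standard Gaussian in $\mathbb R^{D+1}$. Restricting to $g_0\in[1,2]$ shows that

$$
\operatorname{vol}\{|f_B|\le t\}\le C\,\mathbb P(|g^\top Qg|\le4t).
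$$

The characteristic function of $g^\top Qg$ has modulus $\prod_i(1+4\lambda_i^2x^2)^{-1/4}$. Fourier inversion therefore gives, for $0<\varepsilon\le1/2$,

$$
\operatorname{vol}\{|f_B|\le t\}\le C_\varepsilon\,t\,|\lambda_2|^{-1/2}|\lambda_3|^{-\varepsilon}. \tag{8}
$$

If $|\lambda_2|\le\eta$, the affine function given by the top eigenvector is bounded by $C\sqrt\eta$ at all $N-1$ points of $B$. By (1) in degree one, this has probability at most $C\eta^{(N-1-D)/2}$. Hence $|\lambda_2|^{-1/2}$ has all moments of order below $N-1-D=D(D+1)/2$.

Next, $|\lambda_3|\ge c|\det Q|\ge c|\det\widetilde Q|$, where $\widetilde Q$ is the unnormalized quadric formed from the cofactors of the interpolation matrix. The determinant of $\widetilde Q$ is a polynomial in the points. It is not identically zero, because suitable $N-1$ points of a sphere determine that sphere. By (F1), $|\lambda_3|^{-1}$ has a moment of some positive order.

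Insert (8) into (3), lower the exponent $q$ to $\min(q,\beta)$, and apply Hölder's inequality with $\varepsilon$ small. ∎

## Appendix C. Proof of Theorem 2

Let $\mathcal W$ and $\mathcal Z$ be the $\sigma$-fields generated by all the $W_i$ and by all the $Z_i$. Write $\mu_i=\mu(W_i)$, $\Gamma_i=\Gamma(W_i)$ and $\delta_i=\mu(W_i)-\nu(Z_i)$. Put

$$
a_i=\sum_j\big(|w^F_{ij}|+|w^C_{ij}|\big),\qquad \Sigma_n=\operatorname{Var}(n\Delta_n\mid\mathcal W).
$$

Then $|\xi_i|\le a_i$. Given $\mathcal W$, the relation $\sim$ is a dependency graph for the $\xi_i$. Its degree is bounded, by (F4).

### C.1 Step 1: Size of the Weights

Condition on the strata, on $W_i$, on the indices in $\mathcal F_i$, and on the distance $\rho$ to the $(k+1)$st neighbor. The $k$ neighbors are then independent draws from the design density restricted to the ball of radius $\rho$. By convexity, this ball meets the support in volume at least $c\rho^D$. After rescaling to $\mathbb B$, the neighbors therefore have a bounded density. The weights are scale invariant, so Theorem 1 applies. The same argument applies to $\mathcal C_i$ in dimension $d$.

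If $d<D$, the coarse analogue of $q$ is at least $q+\binom{D+p-1}{p-1}$. Under $(\star)$, this number divided by $p$ is at least $2$ when $q=1$, and exceeds $2$ when $q\ge2$. So (1) suffices for the coarse weights in this case.

Consequently $\mathbb P(a_i>t)\le Ct^{-\min(q,\beta)}$ for some $\beta>2$, uniformly over $\mathcal M$. Truncation and Markov's inequality give

$$
\sum_ia_i^2=O_P(nb_n). \tag{9}
$$

For $k\ge N+1$ they also give

$$
\sum_ia_i=O_P(n),\qquad \max_ia_i=o_P(\sqrt{nb_n}). \tag{10}
$$

By a binomial tail bound, the largest fine radius is $O_P((\log n/n)^{1/D})$. The largest coarse radius is $O_P((\log n/n)^{1/d})$.

### C.2 Step 2: The Conditional Variance

We show that

$$
nb_n/\Sigma_n=O_P(1). \tag{11}
$$

Put $A_{ij}=w^F_{ij}+w^F_{ji}-w^C_{ij}-w^C_{ji}$ and $g_i=\sum_jA_{ij}\mu_j$. Expanding each $\phi(Y_i)$ about $\mu_i$ gives

$$
\Sigma_n=\sum_iv_i,\qquad v_i=\frac12\sum_jA_{ij}^2\operatorname{tr}(\Gamma_i\Gamma_j)+\langle g_i,\Gamma_ig_i\rangle. \tag{12}
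$$

All terms are nonnegative. We find many pairs for which the four weights in $A_{ij}$ cannot cancel.

Fix a cube inside the support of one fine stratum. If $d=D$, take it inside both supports named in Assumption 1. Put $\rho=n^{-1/D}$ and pack at least $cn$ disjoint balls of radius $20\rho$ into the cube. Let $\mathbf e$ be the direction of a continuous coordinate of $Z$.

Call the ball with center $x$ an *island* if its observations from the first stratum are exactly the following:

- one *anchor* within $\rho$ of $x$;
- $k$ *cluster points* within $\rho$ of $x+12\rho\mathbf e$;
- one further point within $\rho$ of $x+17\rho\mathbf e$.

If $d=D$, require also at least $k$ observations of the second stratum within $\rho$ of $x$.

Each ball is an island with probability at least $c$. Changing one observation changes the number of islands by at most two. By the Efron–Stein inequality, there are at least $cn$ islands with probability tending to one.

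The fine neighbors of an anchor $i$ are its cluster points. Each cluster point $j$ has $k$ observations of its stratum within $7\rho$, while the anchor is at least $10\rho$ away along $\mathbf e$. Hence $i\notin\mathcal F_j\cup\mathcal C_j$.

Also $j\notin\mathcal C_i$. For $d=D$ this is ensured by the second stratum. For $d<D$ it holds for all islands with probability tending to one, since the largest coarse radius is $o_P(\rho)$. Thus $A_{ij}=w^F_{ij}$, and Assumption 3 gives

$$
\Sigma_n\ge c\sum_{\text{anchors }i}\chi_i,\qquad \chi_i=\sum_j(w^F_{ij})^2 .
$$

Condition on the strata, on which of the balls above each observation occupies, and on the anchor positions. The $\chi_i$ are then independent. They are at least $1/k$, because the weights sum to one. By (4), they satisfy $\mathbb P(\chi_i>y)\ge cy^{-q/2}$ for $y\ge1$.

- If $q\ge3$, their sum is at least $cn$.
- If $q=2$, each $\min(\chi_i,\sqrt n)$ has mean at least $c\log n$. By Chebyshev's inequality, their sum is at least $cn\log n$ with probability tending to one.
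- If $q=1$, their maximum exceeds $\varepsilon n^2$ with probability at least $1-\exp(-c\varepsilon^{-1/2})$, for each $\varepsilon>0$ and large $n$.

This proves (11).

Let $\Delta_n'$ be a copy of $\Delta_n$ that is conditionally independent given $\mathcal W$. Then $n(\Delta_n-\Delta_n')$ has conditional second moment $2\Sigma_n$. By (F5), its conditional fourth moment is at most $C(\sum a_i^2)^2$. Now (9), (11) and the Paley–Zygmund inequality give

$$
\liminf_n\mathbb P\big(|\Delta_n-\Delta_n'|\ge2c\sqrt{b_n/n}\big)>0 .
$$

The triangle inequality yields the lower bound in (i).

From now on $k\ge N+1$. Put $m_i=\mathbb E[\xi_i\mid\mathcal W]$. By (F5) and (9)–(11), conditionally on $\mathcal W$ and in probability,

$$
\Sigma_n^{-1/2}\sum_i(\xi_i-m_i)\Rightarrow\mathcal N(0,1). \tag{13}
$$

### C.3 Step 3: The Conditional Mean

Let $\rho_n$ be the largest neighbor radius. Polynomial reproduction and Assumption 2 give

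$$
m_i=\widetilde m_i+O(a_i\rho_n^s),\qquad \widetilde m_i=\Big\langle\mu_i,\ \delta_i-\sum_jw^C_{ij}\delta_j\Big\rangle .
$$

The remainders sum to $o_P(\sqrt n)$, by (10) and $s>D/2$.

Given $\mathcal Z$, the coarse weights are fixed and the $\delta_j$ are independent and centered. Hence

$$
\mathbb E[\widetilde m_i\mid\mathcal Z]=\mathbb E[\|\delta_i\|^2\mid Z_i]=:t_i .
$$

The $t_i$ are independent with mean $\mathcal T(P_n)$. We have shown that

$$
n\{\Delta_n-\mathcal T(P_n)\}=\sum_i(\xi_i-m_i)+\sum_i(\widetilde m_i-t_i)+\sum_i\{t_i-\mathcal T(P_n)\}+o_P(\sqrt n). \tag{14}
$$

Let $\epsilon_n=\sup_w\|\mu(w)-\nu(z)\|\le2$. By (F5) and (9), the first sum is $O_P(\sqrt{nb_n})$ and the other two are $O_P(\epsilon_n\sqrt{nb_n})$. Also $n\widehat\tau_n^2\le C\sum a_i^2$. This completes (i).

### C.4 Step 4: Studentization

Suppose $\mathcal T(P_n)\to0$. We have

$$
\|\mu(w)-\mu(w')\|^2\le2\sup_y|\langle\phi(y),\mu(w)-\mu(w')\rangle|,
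$$

and likewise for $\nu$. So $\mu-\nu$ is equicontinuous on each stratum. The lower bound on the density then forces $\epsilon_n\to0$. Only the first sum in (14) matters.

Put $\zeta_i=\xi_i-m_i$. Given $\mathcal W$, the sum $\sum_{i\sim l}\zeta_i\zeta_l$ has mean $\Sigma_n$. Its variance is at most $C\sum a_i^4$, which is $o_P(n^2b_n^2)$ by (9) and (10).

Since $|m_i|\le Ca_i(\epsilon_n+\rho_n^s)$, replacing $\zeta$ by $\xi$ changes the sum by $o_P(nb_n)$. Thus $n\widehat\tau_n^2/\Sigma_n\to1$ in probability. With (11), (13) and (14), this proves (ii).

### C.5 Step 5: The Limiting Variance

Fix $P$ and let $k\ge N+2$. The first sum in (14) has conditional variance $\sum v_i$. Given $\mathcal Z$, the second has variance $\mathbb E[\sum v_i'\mid\mathcal Z]$, where

$$
v_i'=\sum_l(\widetilde m_i-t_i)(\widetilde m_l-t_l)
$$

and $l$ ranges over the indices for which $\{l\}\cup\mathcal C_l$ meets $\{i\}\cup\mathcal C_i$. We show that $n^{-1}\sum v_i$ and $n^{-1}\sum v_i'$ converge in $L^1$ to constants, following the method of Penrose and Yukich (2003).

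Both scores are bounded in size by $C\sum_{l\sim i}a_l^2$. By Step 1, exchangeability and bounded degree, they are bounded in $L^{1+\varepsilon}$. They depend continuously on nearby weights and on the bounded marks $(\mu_j,\delta_j,\Gamma_j,t_j)$.

Condition on $W_1=w$. Rescale fine positions about $w$ by $n^{1/D}$ and coarse positions about $z$ by $n^{1/d}$. By Lebesgue differentiation, for almost every $w$ the marked configurations converge on bounded windows to homogeneous marked Poisson processes. If $d=D$, the limit is one process, with the stratum as an additional mark. If $d<D$, the limit is a pair of independent processes, because the two windows overlap in a set of probability $o(1/n)$.

The weights are scale invariant and almost everywhere continuous in the positions. The rescaled neighbor radii have exponential tails. So, outside an event of arbitrarily small probability, a bounded window determines $v_1$ and $v_1'$. These scores therefore converge in law, and their means converge by uniform integrability.

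By (F4), replacing one observation changes only a bounded number of scores. After truncating the scores at a fixed level, the Efron–Stein inequality shows that their average has variance $O(1/n)$. Uniform integrability removes the truncation and gives the $L^1$ convergence.

The three sums in (14), divided by $\sqrt n$, thus have conditional or ordinary variances tending to constants $\tau_1^2,\tau_2^2,\tau_3^2$. The first is conditionally asymptotically normal by (13). The second is conditionally asymptotically normal given $\mathcal Z$ by (F5), or negligible if $\tau_2=0$. The third obeys the classical central limit theorem.

Condition the characteristic function of their sum first on $\mathcal W$ and then on $\mathcal Z$. This gives the normal limit with variance $\tau^2=\tau_1^2+\tau_2^2+\tau_3^2$, and $\tau_1^2>0$ by (11). Under $H_0$ the last two sums vanish, and Step 4 gives $\widehat\tau_n^2\to\tau^2$. ∎

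## References

- Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *Annals of Statistics* 49.
- Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* 7.
- Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics* 13.
- Gao, M., Gan, K. and Ghosal, P. (2026). MixCIT: A kernel based local-polynomial debiased test for conditional independence on mixed-type data. arXiv:2607.12830.
- Gao, M., Han, F. and Li, Q. (2026). Limit theorems of Azadkia–Chatterjee's conditional graph correlation. arXiv:2606.15433.
- Holzmann, H. and Meister, A. (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv preprint.
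- Huang, Z., Deb, N. and Sen, B. (2022). Kernel partial correlation coefficient: a measure of conditional dependence. *Journal of Machine Learning Research* 23.
- Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* 50.
- Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. *Annals of Applied Probability* 13.
- Ross, N. (2011). Fundamentals of Stein's method. *Probability Surveys* 8.
- Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics* 62.
- Seifert, B. and Gasser, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. *Journal of the American Statistical Association* 91.
- Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.
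- Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5.
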